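\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,tcolorbox,hyperref}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Rw}{\mathcal{R}_{\mathrm{wc}}}
\newcommand{\Rp}{\mathcal{R}_{\mathrm{iid}}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\coNP}{\mathsf{coNP}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\tx}{\tilde{x}}

\title{Replication Is Optimal for General Coded Computing:\\ A Complexity-Theoretic Converse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
General coded computing aims to protect the evaluation of an arbitrary function $f$ against stragglers. A master node encodes $K$ inputs into $N$ coded inputs, each worker applies $f$ to one of them, and the master decodes. Replication tolerates $S$ stragglers with $N=K(S+1)$ workers. We ask whether efficient encoders and decoders, possibly nonlinear and designed with full knowledge of $f$, can always do better. Under complexity assumptions, we show that they cannot. For every NP-complete $f$ and all fixed $N<K(S+1)$, a polynomial-size scheme would collapse the polynomial hierarchy. When the parameters grow with the input length, saving any constant fraction of the workers would give coNP nondeterministic circuits of quasi-polynomial size. For approximate recovery, we bound the mean squared error from below in terms of the nondeterministic complexity of $f$. For NP functions whose complements need exponential nondeterministic circuits, the bounds are $\Omega(S/N)$ under worst-case stragglers and $\Omega(p^{\mathcal{O}(N/K)})$ when workers straggle independently with probability $p$. Replication attains both, up to the constants. Finally, we derive versions of these results for a ReLU network with one max-pooled hidden layer and for functions with bounded first and second derivatives.
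\end{abstract}

\section{Introduction}

In \emph{coded computing}, a master node sends combinations of its $K$ inputs to $N$ workers and recovers the desired results even if $S$ workers, the \emph{stragglers}, never respond. The benchmark is replication, which needs $N=K(S+1)$. For a polynomial $f$, Lagrange coded computing needs only $N=(K-1)\deg f+S+1$ \cite{lcc}. The cost of resilience is then additive rather than multiplicative.

Much recent work seeks a similar benefit for functions with no algebraic structure, such as neural networks. The proposals include rational interpolation \cite{bacc} and trained neural encoders and decoders \cite{learncode,invnet}. Moradi, Tahmasebi, and Maddah-Ali \cite{letcc} gave this program a general formulation. In their framework the workers evaluate $f$ itself, the encoder and decoder are optimized for an end-to-end loss, and both must be much cheaper than evaluating $f$. With smoothing splines, they obtain a mean squared error of $\mathcal{O}(S^3N^{-3})$.

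Such rates do not settle whether coding helps. They hold for a fixed batch, and for fixed $K$ replication has zero error as soon as $(S+1)/N\leqslant 1/K$. Minimax lower bounds do not settle it either. They exhibit two functions that the decoder cannot tell apart, whereas a deployed model is known and a code can be tailored to it. In fact, there is no purely information-theoretic obstacle for a known $f$: a master with unlimited resources could ignore the workers. The question is therefore computational.

\begin{tcolorbox}[colback=gray!20]
{\bf Objective:} Determine whether every function admits an efficient encoder and decoder that improve on replication, when both may depend on the function in an arbitrary way.
\end{tcolorbox}

We answer this question in the negative, under complexity assumptions. The argument has two parts. First, a short coded input cannot be informative about many independent inputs, so few workers are informative about any given one. If the decoder could recover a value without those workers, that value would have a short proof, which is not believed possible for unsatisfiable formulas. This bounds the gain over replication by a multiple of the input length. Second, since the workers evaluate the same function that the master wants, a scheme can be composed with itself. Gains multiply under composition while the input length stays fixed. Hence the gain cannot exceed one.

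\medskip\noindent\textbf{Contributions:}
\begin{itemize}
\item We prove a converse for exact recovery with a sharp constant. For every NP-complete function and fixed parameters, polynomial-size schemes need $K(S+1)$ workers unless the polynomial hierarchy collapses. With $A$ adversarial workers in addition, the number is $K(S+2A+1)$ (Theorem~\ref{th:exact}, Corollary~\ref{cor:np}, and Proposition~\ref{prop:byz}).
\item We prove lower bounds on the mean squared error under worst-case and independent stragglers. These also cover randomized schemes, longer coded inputs, and a class of workers that evaluate functions other than $f$ (Theorem~\ref{th:loss}).
\item We apply both results to an explicit ReLU network and to functions satisfying the smoothness conditions used in general coded computing (Section~\ref{sec:models}).
\end{itemize}

\section{Preliminaries and Problem Definition}

\subsection{Notations}
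We write $[n]=\{1,\dots,n\}$, and $\log$ has base two. Circuits are Boolean with fan-in two, and their size counts input, output, and internal gates. Numbers are represented in binary fixed point. A \emph{nondeterministic} circuit has an auxiliary input, the witness, and accepts $x$ if some witness makes it output $1$. The class $\NP/\poly$ consists of the languages with nondeterministic circuits of polynomial size. If $\coNP\subseteq\NP/\poly$, the polynomial hierarchy collapses to its third level \cite{yap}.

\subsection{Problem Setting}
Let $f:\{0,1\}^d\to\mathbb{R}$ be a function with finite-precision values. The master holds a batch $\mathbf{x}=(x_1,\dots,x_K)$ and wants $f(x_1),\dots,f(x_K)$. A \emph{scheme} has three layers.
\begin{enumerate}[label=(\arabic*)]
\item \textbf{Encoding Layer:} A circuit maps $\mathbf{x}$ and a string $\rho$ of random bits to coded inputs $\tx_1,\dots,\tx_N\in\{0,1\}^\ell$.
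\item \textbf{Computing Layer:} Worker $n$ evaluates a fixed function $g_n$ at $\tx_n$. The workers in a set $\cT\subseteq[N]$ straggle.
\item \textbf{Decoding Layer:} A circuit receives $\mathbf{x}$, $\rho$, $\cT$, and the results of the workers outside $\cT$. It outputs estimates $\hat f_1(\cT),\dots,\hat f_K(\cT)$.
\end{enumerate}
The \emph{cost} $M$ is the total size of the two circuits. In particular, $N,K,d,\ell,|\rho|\leqslant M$. The effort spent on finding or training the circuits is not charged. A scheme is \emph{standard} if $\ell=d$ and every $g_n$ equals $f$, as in \cite{lcc,bacc,letcc}. Throughout, $0\leqslant S<N$.

\section{Proposed Framework}\label{sec:framework}

\subsection{Objective}
A deterministic scheme \emph{tolerates $S$ stragglers} if $\hat f_k(\cT)=f(x_k)$ for all $\mathbf{x}$, all $k$, and all $|\cT|\leqslant S$. Its \emph{gain} is
\[
G:=\frac{K(S+1)}{N},
\]
so that replication has gain one. For approximate recovery we use the loss of \cite{letcc} in the two straggler models of \cite{gcc}, on the worst batch:
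\begin{align*}
\Rw(S)&:=\max_{\mathbf{x}}\ \E_\rho\ \max_{|\cT|\leqslant S}\ \frac1K\sum_{k=1}^K\big(\hat f_k(\cT)-f(x_k)\big)^2,\\
\Rp(p)&:=\max_{\mathbf{x}}\ \E_{\rho,\cT}\ \frac1K\sum_{k=1}^K\big(\hat f_k(\cT)-f(x_k)\big)^2.
\end{align*}
In the second line, $\cT$ contains each worker independently with probability $p\in(0,1)$.

Suppose that $f$ takes values in $[0,1]$ and $N\geqslant K$. Replicating each input $\lfloor N/K\rfloor$ times, and answering $1/2$ when all its copies are lost, gives
\begin{equation}\label{eq:rep}
\Rw(S)\leqslant\frac{S}{2N},\qquad \Rp(p)\leqslant\frac14\,p^{\lfloor N/K\rfloor}.
\end{equation}

\subsection{Complexity of the Computing Function}
Our bounds involve two parameters. The first describes computations whose expensive part is a search.

\begin{definition}[Witnessed function]
A function $g$ is \emph{$V$-witnessed} if a circuit of size at most $V$ maps each pair $(q,w)$ to a score in $\{0,\dots,V\}$ and an output, and the output equals $g(q)$ whenever $w$ maximizes the score for $q$.
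\end{definition}

The indicator of an NP language is $\poly(d)$-witnessed: the verifier's answer serves as both score and output. Another example is a network that applies a small head to max-pooled quantized features, each pooled unit being cheap to compute from its index. The witness names one unit per feature, and the score is the sum of their values. The number of pooled units may be exponential in a power of $V$.

\begin{definition}[Refutation size]
$H(f)$ is the smallest size of a nondeterministic circuit that accepts every $x$ with $f(x)=0$ and rejects every $x$ with $f(x)=1$.
\end{definition}

When $f$ is satisfiability, $H(f)$ measures how hard it is to certify that a formula is unsatisfiable.

\subsection{Exposed Workers}\label{sec:experiment}
All our lower bounds use one way of choosing stragglers. Consider a scheme whose functions $g_n$ are $V$-witnessed, and let $\cX:=f^{-1}(\{0,1\})$. Fix integers $h\geqslant5$ and $t\in[K]$, and disjoint blocks $B_1,\dots,B_t\subseteq[K]$ of size $\lfloor K/t\rfloor$. Let $L$ be the power of two in $[1000NV,2000NV)$. Given a \emph{pool} $P=(P_1,\dots,P_m)\in\cX^m$, with $m$ a power of two, perform the following experiment.
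\begin{enumerate}[label=(\arabic*)]
\item \textbf{Batch:} Draw independent uniform indices $I_1,\dots,I_K\in[m]$. Encode the batch $(P_{I_1},\dots,P_{I_K})$ using fresh random bits $\rho$.
\item \textbf{Target:} Independently of step (1), draw $J\in[t]$ and then $k\in B_J$ uniformly. Put $Z:=(J,(I_j)_{j\in B_J})$ and
\[
a_n^Z(q):=\Pr[\tx_n=q\mid Z],\qquad v_n(q):=2^h\Pr[\tx_n=q].
\]
\item \textbf{Stragglers:} Draw an independent uniform $\tau\in\{1,1+\frac1L,\dots,2-\frac1L\}$. The set of \emph{exposed} workers is
\[
\cE:=\{n\in[N]:\ v_n(\tx_n)<\tau\,a_n^Z(\tx_n)\}.
\]
\end{enumerate}
Thus a worker is exposed when knowledge of the target block makes its coded input more likely by a factor of roughly $2^h$. Let $\bar f_k(\cT)$ be $\hat f_k(\cT)$ clipped to $[0,1]$, and let $e(\cT):=|\bar f_k(\cT)-f(x_k)|$. Since $f(x_k)\in\{0,1\}$, clipping does not increase the error.

\section{Main Results}\label{sec:main}

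{\bf Dependence on Exposed Workers:} Our first result says that an efficient scheme behaves like replication on a suitable distribution. Few workers are exposed to the target, and the decoder cannot do without them.

\begin{proposition}\label{prop:exposed}
There is an absolute constant $c\geqslant1$ with the following property. If a scheme has cost $M$ and $V$-witnessed workers, and $(2^hMV)^c<H(f)$, then for some pool
\[
\E|\cE|\leqslant\frac{2N\ell}{th}\qquad\text{and}\qquad \E\,e(\cE)\geqslant\frac13 .
\]
\end{proposition}
The proof is given in Appendix~\ref{app:exposed}.

\medskip\noindent{\bf Exact Recovery:} With $t=K$, Proposition~\ref{prop:exposed} bounds the gain by $\mathcal{O}(\ell)$. For standard schemes, composition removes this factor.

\begin{theorem}[Any gain yields short refutations]\label{th:exact}
Let $f$ be $V$-witnessed. If a standard scheme of cost $M$ tolerates $S$ stragglers with gain $G>1$, then
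\[
H(f)\leqslant (MV)^{C}\,(NK)^{C\lceil\log(5d)/\log G\rceil},
\]
where $C$ is an absolute constant.
\end{theorem}

\begin{corollary}[Optimality of replication]\label{cor:np}
Let $f_d$ be the indicator of an NP-complete language on inputs of length $d$.
\begin{enumerate}[label=(\roman*)]
\item Fix $N$, $K$, $S$, and $\lambda\geqslant1$ with $\lambda N<K(S+1)$. Suppose that for all large $d$, a scheme for $f_d$ of cost $\poly(d)$, whose workers evaluate $f_{\lfloor\lambda d\rfloor}$, tolerates $S$ stragglers. Then $\coNP\subseteq\NP/\poly$.
\item Fix $\eta\in(0,1)$, and let $N,K,S$ depend on $d$ with $N\leqslant(1-\eta)K(S+1)$. Suppose that for all large $d$, a standard scheme for $f_d$ of cost $\poly(d)$ tolerates $S$ stragglers. Then every language in $\coNP$ has nondeterministic circuits of size $d^{\mathcal{O}(\log d)}$.
\end{enumerate}
\end{corollary}
Both statements are proved in Appendix~\ref{app:exact}. With $\lambda=1$, part (i) says that not even one worker can be saved. For larger $\lambda$, it says that longer coded inputs cannot bring the total communication to the workers below that of replication. The same conclusions extend to adversarial workers.

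\begin{proposition}\label{prop:byz}
Suppose that a deterministic scheme of cost $M$ has one-bit worker outputs and recovers exactly in the presence of at most $S$ stragglers and at most $A$ incorrect results, where $S+2A<N$. Then a scheme of cost $\poly(M)$ with the same encoder and workers tolerates $S+2A$ stragglers.
\end{proposition}
See Appendix~\ref{app:byz} for the proof. For such schemes, Corollary~\ref{cor:np} therefore holds with $K(S+2A+1)$ in place of $K(S+1)$. Replication with majority voting uses exactly this many workers.

\medskip\noindent{\bf Approximate Recovery:} The next theorem allows randomization and decoding errors, and does not require the scheme to be standard.

\begin{theorem}[Lower bounds on the loss]\label{th:loss}
There are absolute constants $c_0,C_0>0$ such that the following holds. Consider a scheme of cost $M$ with $V$-witnessed workers, where $MV\leqslant H(f)^{c_0}$, and let $\beta:=\lceil C_0\ell/\log H(f)\rceil$. Then
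\begin{align}
\Rw(S)&\geqslant\frac{S+1}{64\,\beta N}\qquad\text{whenever } K(S+1)\geqslant\beta N,\label{eq:wc}\\
\Rp(p)&\geqslant\frac1{20}\,p^{\beta N/K}\qquad\text{for every } p\in(0,1).\label{eq:iid}
\end{align}
\end{theorem}
The proof is in Appendix~\ref{app:loss}. Suppose that $f$ is the indicator of an NP language with $H(f)=2^{\Omega(d)}$, which is a stronger assumption than those of Corollary~\ref{cor:np}, and that $\ell=\mathcal{O}(d)$. Then $\beta$ is a constant. In view of \eqref{eq:rep}, for $K\leqslant N\leqslant K(S+1)/\beta$ the best worst-case loss is $\Theta(S/N)$. Under independent stragglers, the exponent $N/K$ of replication is optimal up to a constant factor. In particular, for fixed $p$, loss $\mathcal{O}(1/K)$ requires $N=\Omega(K\log K)$.

\section{Consequences for Concrete Models}\label{sec:models}

{\bf A ReLU Network:} Consider the $D=8\binom r3$ clauses on three of $r$ Boolean variables. For $\sigma\in\{0,1\}^r$, let $\mathbf{w}_\sigma\in\{0,1\}^D$ indicate the clauses that $\sigma$ violates. Define
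\[
F_r(x):=\max_{\sigma\in\{0,1\}^r}\mathrm{ReLU}\big(1-\langle\mathbf{w}_\sigma,x\rangle\big).
\]
This network has one hidden layer of width $W=2^r$, followed by max-pooling. The coordinates of $x$ are signed fixed-point numbers in any fixed format that represents $0$ and $1$. Hence $d=\mathcal{O}(r^3)$, and $F_r$ is $\poly(r)$-witnessed, with a rescaled neuron output as the score. On the indicator vector of a set of clauses, $F_r$ equals $1$ if the set is satisfiable and $0$ otherwise.

We use a nonuniform, nondeterministic form of the exponential time hypothesis (cf.\ \cite{nseth}):
\begin{quote}
(H) For some $\gamma>0$ and infinitely many $r$, nondeterministic circuits recognizing the unsatisfiable 3-CNF formulas on $r$ variables have size at least $2^{\gamma r}$.
\end{quote}

\begin{corollary}\label{cor:relu}
Under (H), there are $\gamma',C'>0$ such that, for every $\eta\in(0,1)$ and infinitely many $r$, every standard scheme for $F_r$ of cost at most $W^{\gamma'}$ has the following properties.
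\begin{enumerate}[label=(\roman*)]
\item If it tolerates $S$ stragglers and $NK\leqslant W^{\gamma'\eta/\log\log W}$, then $N>(1-\eta)K(S+1)$.
\item It satisfies \eqref{eq:wc} and \eqref{eq:iid} with some $\beta\leqslant C'\log^2W$.
\end{enumerate}
\end{corollary}
See Appendix~\ref{app:relu} for the proof. The network is evaluated in time $W\poly(\log W)$, so the obstruction already appears when $f$ is only polynomially more expensive than the master's budget.

\medskip\noindent{\bf Smooth Functions:} The analyses in \cite{letcc,gccadv} assume bounded first and second derivatives. This does not avoid our bounds. For $f:\{0,1\}^d\to\{0,1\}$ and $x\in\mathbb{R}^d$, let
\[
F(x):=\sum_{y\in\{0,1\}^d}f(y)\,\big(1-9\|x-y\|_2^2\big)_+^3 .
\]
The summands have disjoint supports. Thus $F$ is twice continuously differentiable, and the norms of its gradient and Hessian are bounded by absolute constants. Moreover, $F(x)$ is easily computed from $x$ and the value of $f$ at the nearest vertex of the cube.

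Given a scheme of cost $M$ whose workers evaluate $F$ at points of any finite precision, send the nearest vertices instead and let the decoder finish the evaluations. This is a standard scheme for $f$ of cost $\poly(M)$, with the same estimates on Boolean batches. Both theorems therefore apply. If the scheme is deterministic and its worst-case loss is below $1/(4K)$, rounding makes it exact on these batches, and Theorem~\ref{th:exact} applies to it as well.

\section{Related Work}

Berrut coded computing \cite{bacc} and the spline framework \cite{letcc,gcc} give approximation guarantees for general functions. The latter has been extended to adversarial workers \cite{advisit,gccadv} and to data on manifolds \cite{manifold}. Learned codes are studied in \cite{learncode,invnet}, and parity models \cite{parity} also learn the function that a worker evaluates. The closest converse is that of Yu et al.\ \cite{lcc}. For multilinear functions and \emph{linear} encoders, they show that the better of Lagrange coding and replication is optimal. The impossibility result in \cite{advisit} is a worst-case statement over a class of functions. We know of no earlier converse matching replication for a fixed function and unrestricted efficient encoders and decoders.

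Our proofs draw on complexity theory. Feigenbaum and Fortnow \cite{ff} observed that a prover who can err in only one direction is constrained by a known mean. Bogdanov and Trevisan \cite{bt} combined this with a division of queries into heavy and light ones to limit worst-case to average-case reductions for NP. Heavy queries play a related role for locally decodable codes \cite{kt}. Exposed workers correspond to heavy queries, and Lemma~\ref{lem:cert} is a counterpart of the protocol in \cite{bt}. We give a different proof, through monotone potentials, suited to erasures, inexact decoders, and non-Boolean workers.

The combination of a random target position, an information bound, and the minimax theorem follows Drucker's work on instance compression \cite{drucker}. The compression bounds in \cite{fs,dvm,drucker} require the total communication to be at most $\mathcal{O}(K\log K)$ bits. In our setting it may exceed the length of the whole batch by any polynomial factor, and the bound comes from resilience to erasures. Finally, our composition is the product construction of Elias \cite{elias}, used here to sharpen a converse.

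\section{Conclusions and Future Work}

Under complexity assumptions, optimizing the encoder and decoder alone cannot give a general-purpose improvement over replication. Any improvement must use special structure in the function or the data, or change what the workers compute (see Appendix~\ref{app:lcc}).

Our results concern hard functions and hard input distributions, and they do not exclude gains for a particular trained model on natural data. Two quantitative questions remain open. One is whether the factor $\beta$ in Theorem~\ref{th:loss} can be made constant for standard schemes under the weaker assumptions of Corollary~\ref{cor:np}. The other is what happens in Corollary~\ref{cor:relu} when the master's cost lies between $W^{\gamma'}$ and $W$.

\begin{thebibliography}{99}\small
\bibitem{brsv} M. Ball, A. Rosen, M. Sabin, and P. N. Vasudevan. Average-case fine-grained hardness. In \emph{STOC}, 2017.
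\bibitem{bf} D. Beaver and J. Feigenbaum. Hiding instances in multioracle queries. In \emph{STACS}, 1990.
\bibitem{camelot} A. Bj\"orklund and P. Kaski. How proofs are prepared at Camelot. In \emph{PODC}, 2016.
\bibitem{bt} A. Bogdanov and L. Trevisan. On worst-case to average-case reductions for NP problems. \emph{SIAM J. Comput.}, 36(4), 2006.
\bibitem{nseth} M. Carmosino, J. Gao, R. Impagliazzo, I. Mihajlin, R. Paturi, and S. Schneider. Nondeterministic extensions of the strong exponential time hypothesis and consequences for non-reducibility. In \emph{ITCS}, 2016.
\bibitem{dvm} H. Dell and D. van Melkebeek. Satisfiability allows no nontrivial sparsification unless the polynomial-time hierarchy collapses. \emph{J. ACM}, 61(4), 2014.
\bibitem{invnet} T. Dinh and K. Lee. Coded-InvNet for resilient prediction serving systems. In \emph{ICML}, 2021.
\bibitem{drucker} A. Drucker. New limits to classical and quantum instance compression. \emph{SIAM J. Comput.}, 44(5), 2015.
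\bibitem{elias} P. Elias. Error-free coding. \emph{Trans. IRE Professional Group on Information Theory}, 4, 1954.
\bibitem{ff} J. Feigenbaum and L. Fortnow. Random-self-reducibility of complete sets. \emph{SIAM J. Comput.}, 22(5), 1993.
\bibitem{fs} L. Fortnow and R. Santhanam. Infeasibility of instance compression and succinct PCPs for NP. \emph{J. Comput. Syst. Sci.}, 77(1), 2011.
\bibitem{gs} S. Goldwasser and M. Sipser. Private coins versus public coins in interactive proof systems. In \emph{STOC}, 1986.
\bibitem{bacc} T. Jahani-Nezhad and M. A. Maddah-Ali. Berrut approximated coded computing: Straggler resistance beyond polynomial computing. \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 45(1), 2022.
\bibitem{kt} J. Katz and L. Trevisan. On the efficiency of local decoding procedures for error-correcting codes. In \emph{STOC}, 2000.
\bibitem{learncode} J. Kosaian, K. V. Rashmi, and S. Venkataraman. Learning a code: Machine learning for approximate non-linear coded computation. arXiv:1806.01259, 2018.
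\bibitem{parity} J. Kosaian, K. V. Rashmi, and S. Venkataraman. Parity models: Erasure-coded resilience for prediction serving systems. In \emph{SOSP}, 2019.
\bibitem{advisit} P. Moradi, H. Akbarinodehi, and M. A. Maddah-Ali. General coded computing: Adversarial settings. arXiv:2502.08058, 2025.
\bibitem{gccadv} P. Moradi, H. Akbarinodehi, and M. A. Maddah-Ali. Learning-theoretic foundation for general coded computing: The adversarial setting. arXiv:2610.27440, 2026.
\bibitem{manifold} P. Moradi and M. A. Maddah-Ali. General coded computing on manifolds. arXiv:2609.00552, 2026.
\bibitem{letcc} P. Moradi, B. Tahmasebi, and M. A. Maddah-Ali. Coded computing for resilient distributed computing: A learning-theoretic framework. In \emph{NeurIPS}, 2024. arXiv:2406.00300.
\bibitem{gcc} P. Moradi, B. Tahmasebi, and M. A. Maddah-Ali. Learning-theoretic foundation for general coded computing: The straggler setting. arXiv:2608.28910, 2026.
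\bibitem{yap} C. K. Yap. Some consequences of non-uniform conditions on uniform classes. \emph{Theoret. Comput. Sci.}, 26, 1983.
\bibitem{lcc} Q. Yu, S. Li, N. Raviv, S. M. M. Kalan, M. Soltanolkotabi, and A. S. Avestimehr. Lagrange coded computing: Optimal design for resiliency, security, and privacy. In \emph{AISTATS}, 2019.
\end{thebibliography}

\appendix

\section{Preliminaries}

A \emph{max-circuit} is a circuit $C(y,w)$ whose output is a nonnegative number. It \emph{computes} the function $y\mapsto\max_wC(y,w)$. Every witness $w$ thus proves a lower bound on the value, and some witness attains it. We use the following standard form of the set lower bound protocol.

\begin{theorem}[Goldwasser and Sipser \cite{gs}; see also \cite{bt}]\label{th:gs}
Suppose that a nondeterministic circuit of size $T$ decides, on input $(y,u)$, whether $u$ belongs to a set $U_y$. Let $\varepsilon\in(0,1)$. There is a protocol, with a verifier of size $\poly(T/\varepsilon)$, in which the verifier sends its random bits and the prover replies once, with the following guarantee for every $y$ and every integer $1\leqslant B\leqslant2^T$. If $|U_y|\geqslant B$, some prover is accepted with probability at least $2/3$. If $|U_y|\leqslant(1-\varepsilon)B$, every prover is accepted with probability at most $1/3$.
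\end{theorem}

\begin{lemma}[Summation]\label{lem:sum}
If $F(y,u)$ is computed by a max-circuit of size $T$, then a max-circuit of size $\poly(T/\varepsilon)$ computes a function of $y$ that lies between $(1-\varepsilon)\sum_uF(y,u)$ and $\sum_uF(y,u)$.
\end{lemma}
\begin{proof}
We may assume that $\varepsilon$ is a power of $1/2$. The numbers $2^TF(y,u)$ are integers below $2^{2T}$. The set
\[
U_y:=\{(u,j):1\leqslant j\leqslant2^TF(y,u)\}
\]
has a nondeterministic membership circuit of size $\poly(T)$, and $|U_y|=2^T\sum_uF(y,u)$. Repeat the protocol of Theorem~\ref{th:gs} in parallel $\poly(T)$ times and take the majority. By a union bound, one choice of random bits is then correct for all pairs $(y,B)$ in either case of the theorem. Fix these bits. The max-circuit guesses $B$ and the prover's replies. It outputs $(1-\varepsilon)2^{-T}B$ if the verifier accepts, and $0$ otherwise. An accepted $B$ satisfies $(1-\varepsilon)B<|U_y|$, and $B=|U_y|$ can be accepted when $U_y$ is nonempty.
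\end{proof}

In particular, if $0\leqslant F\leqslant F_{\max}$ with $F_{\max}\geqslant1$, the average of $F$ over an efficiently recognizable set of known size is computed to additive error $\varepsilon$ by a max-circuit of size $\poly(TF_{\max}/\varepsilon)$.

\section{Proof of Theorems}

\subsection{Proof of Proposition~\ref{prop:exposed}}\label{app:exposed}
We use the experiment of Section~\ref{sec:experiment}. The bound on the number of exposed workers needs no hardness assumption.

\begin{lemma}\label{lem:few}
For every pool, $\E|\cE|\leqslant2N\ell/(th)$.
\end{lemma}
\begin{proof}
Fix $n$, and let $\nu$ be the law of $\tx_n$. The $t$ blocks of indices are independent. Hence their mutual informations with $\tx_n$ sum to at most the entropy of $\tx_n$, which is at most $\ell\ln2$ nats. Averaging over $J$ gives
\[
\E_Z\sum_q\Big[a_n^Z(q)\ln\frac{a_n^Z(q)}{\nu(q)}-a_n^Z(q)+\nu(q)\Big]\leqslant\frac{\ell\ln2}{t}.
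\]
Every summand is nonnegative. If $a_n^Z(q)>2^{h-1}\nu(q)$, the summand is at least
\[
a_n^Z(q)\big((h-1)\ln2-1\big)\geqslant a_n^Z(q)\,\frac{h\ln2}{2},
\]
because $h\geqslant5$. Exposure implies $a_n^Z(\tx_n)>2^{h-1}\nu(\tx_n)$, since $\tau<2$. Therefore $\Pr[n\in\cE]\leqslant2\ell/(th)$.
\end{proof}

Let $s_n(q)\in\{0,\dots,V\}$ be the maximum score of $g_n$ at $q$. For a pool $P$ and $i\in[m]$, define
\[
\Gamma(P,i):=\E\big[1-\bar f_k(\cE)\mid I_k=i\big],\qquad \bar s(P):=\sum_{n=1}^N\E\,s_n(\tx_n).
\]
The second expectation is unconditional, so it depends only weakly on any one entry of the pool. The next lemma is the main step. It computes $\Gamma$ by a max-circuit, up to a multiple of $\bar s$.

\begin{lemma}[Certifying the decoder]\label{lem:cert}
A max-circuit of size $\poly(2^hMVm)$ computes a function $\Lambda(P,i)$ such that, for all $P$ and $i$,
\[
\big|\Lambda(P,i)-\Lambda_0-2^hL\,\bar s(P)-\Gamma(P,i)\big|\leqslant0.01,
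\]
where $\Lambda_0$ does not depend on $(P,i)$.
\end{lemma}
\begin{proof}
In this proof, ``polynomial'' means $\poly(2^hMVm)$. Let $\varepsilon$ be a sufficiently small inverse polynomial, with $\varepsilon\leqslant1/(6000NL)$. Let $b:=K\log m+M$. Step (1) of the experiment uses at most $b$ random bits, so every nonzero $a_n^Z(q)$ is at least $2^{-b}$.

Both $a_n^Z(q)$ and $v_n(q)$ are sums of efficiently computable nonnegative terms. By Lemma~\ref{lem:sum}, polynomial-size max-circuits with input $(P,n,Z,q)$ approximate them from below within a factor $1-\varepsilon$. Run these two circuits, and the witness circuit of $g_n$, on guessed witnesses. This produces numbers $a',v'$, a score $s'$, and an output $y'$, which together we call a \emph{claim}. Writing $(a,v,s)=(a_n^Z(q),v_n(q),s_n(q))$, we have:
\begin{itemize}
\item Every claim satisfies $0\leqslant a'\leqslant a$, $0\leqslant v'\leqslant v$, and $0\leqslant s'\leqslant s$. If $s'=s$, then $y'=g_n(q)$.
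\item Some claim satisfies $a'\geqslant(1-\varepsilon)a$, $v'\geqslant(1-\varepsilon)v$, and $s'=s$. We call it \emph{tight}.
\end{itemize}
For $a>0$, define
\[
\Phi(a,v,s):=\ln a+\ln(a+v)+\ln(a+vs).
\]
Each of the three terms is nondecreasing in every variable. We use $\Phi$ as a reward that makes understated claims unprofitable, and then cancel its mean with a second max-circuit.

\medskip\noindent\emph{Step 1: Claims with nearly full reward reproduce the decoder.}
Fix all random choices of the experiment except $\tau$. For each worker $n$, let $(a_n,v_n,s_n)$ denote the true values at $q=\tx_n$, so that $a_n\geqslant2^{-b}$. Take one claim per worker, with $a_n'\geqslant2^{-b-1}$, and put
\[
\Delta:=\sum_{n=1}^N\big[\Phi(a_n,v_n,s_n)-\Phi(a_n',v_n',s_n')\big]\geqslant0 .
\]
Let $\xi$ be the average of $1-\bar f_k(\cE)$ over $\tau$. Let $\xi'$ be the same average when the decoder is given the straggler set $\{n:v_n'<\tau a_n'\}$ and the results $y_n'$ of the other workers. Both $\xi$ and $\xi'$ lie in $[0,1]$. We show that
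\begin{equation}\label{eq:stable}
\Delta\leqslant1/L\quad\Longrightarrow\quad|\xi'-\xi|\leqslant0.004 .
\end{equation}

If $\Delta\leqslant1/L$, each of the $3N$ logarithms is understated by an amount in $[0,1/L]$. Taking the difference of the first two logarithms for worker $n$ gives
\[
\big|\ln(1+v_n/a_n)-\ln(1+v_n'/a_n')\big|\leqslant1/L .
\]
Worker $n$ is exposed exactly when $\ln(1+v_n/a_n)<\ln(1+\tau)$. Consecutive values of $\ln(1+\tau)$ are at least $1/(3L)$ apart. Thus the true and claimed rules disagree about worker $n$ for at most four values of $\tau$. The two straggler sets therefore coincide except on a fraction $4N/L\leqslant0.004$ of the values of $\tau$.

Suppose that they coincide and that $n$ is not exposed. Then $v_n\geqslant a_n$. If $s_n'<s_n$, the third logarithm would be understated by at least
\[
\ln\frac{a_n+v_ns_n}{a_n+v_n(s_n-1)}\geqslant\ln\Big(1+\frac1{s_n}\Big)\geqslant\frac1{2V}>\frac1L .
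\]
Hence $s_n'=s_n$ and $y_n'=g_n(\tx_n)$. The decoder thus receives the same input in both cases, which proves \eqref{eq:stable}.

\medskip\noindent\emph{Step 2: The decoder plus the reward.}
All claims as above satisfy $\xi'-L\Delta\leqslant\xi+0.004$. For $\Delta\leqslant1/L$ this follows from \eqref{eq:stable}, and otherwise the left-hand side is negative. Tight claims have $a_n'\geqslant2^{-b-1}$ and $\Delta\leqslant6N\varepsilon\leqslant0.001/L$, so they satisfy $\xi'-L\Delta\geqslant\xi-0.005$.

Consider the circuit that guesses the claims and outputs the nonnegative number
\[
\xi'+L\sum_{n=1}^N\big[\Phi(a_n',v_n',s_n')+3(b+1)\big],
\]
computed to within $0.001$. It outputs $0$ if some $a_n'<2^{-b-1}$. Its size and its values are polynomial. By the preceding paragraph, its maximum is within $0.006$ of
\[
\xi+L\sum_{n=1}^N\big[\Phi(a_n,v_n,s_n)+3(b+1)\big].
\]
Given $I_k=i$, the tuple $(J,k,(I_j)_{j\neq k},\rho)$ is uniform on a fixed, efficiently recognizable set. Averaging by Lemma~\ref{lem:sum}, we obtain a polynomial-size max-circuit computing a function $\Lambda_1$ with
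\begin{equation}\label{eq:L1}
\big|\Lambda_1(P,i)-\Gamma(P,i)-L\,U(P,i)-3LN(b+1)\big|\leqslant0.007,
\end{equation}
where
\[
U(P,i):=\E\Big[\sum_{n=1}^N\sum_q a_n^Z(q)\,\Phi\big(a_n^Z(q),v_n(q),s_n(q)\big)\ \Big|\ I_k=i\Big].
\]
Terms with $a_n^Z(q)=0$ are zero. Here we used that $(Z,k)$ determines $I_k$, and that $\tx_n$ has law $a_n^Z$ given $(Z,k)$.

\medskip\noindent\emph{Step 3: Cancelling the reward.}
Let $\theta:=\lceil1+\ln(1+2^hV)\rceil$. On $[0,1]\times[0,2^hV]$, define the continuous function
\[
\psi(a,u):=\theta a+u-a\ln(a+u),\qquad\psi(0,0):=0 .
\]
Its partial derivatives are $\theta-\ln(a+u)-\frac{a}{a+u}\geqslant0$ and $1-\frac{a}{a+u}\geqslant0$. Thus $\psi$ is nondecreasing and nonnegative. For $0<\lambda\leqslant1$, it also satisfies
\[
\psi(\lambda a,\lambda u)=\lambda\psi(a,u)-\lambda a\ln\lambda\geqslant\lambda\psi(a,u).
\]
Now put
\[
\Psi(a,v,s):=\psi(a,0)+\psi(a,v)+\psi(a,vs)=3\theta a+v+vs-a\,\Phi(a,v,s).
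\]
By the two properties of $\psi$, the maximum of $\Psi(a',v',s')$ over claims lies between $(1-\varepsilon)\Psi(a,v,s)$ and $\Psi(a,v,s)$. A polynomial-size circuit evaluates $\Psi$ at a claim to additive error $\varepsilon2^{-\ell}$.

We have $\sum_qa_n^Z(q)=1$, $\sum_qv_n(q)=2^h$, and $\sum_{n,q}v_n(q)s_n(q)=2^h\bar s(P)$. Therefore
\begin{align*}
Y&:=\E\Big[\sum_{n=1}^N\sum_q\Psi\big(a_n^Z(q),v_n(q),s_n(q)\big)\ \Big|\ I_k=i\Big]\\
&\phantom{:}=N(3\theta+2^h)+2^h\bar s(P)-U(P,i).
\end{align*}
Since $U\geqslant-3Nb$ and $\bar s\leqslant NV$, the number $Y$ is bounded by a polynomial that does not depend on $\varepsilon$. Lemma~\ref{lem:sum} gives a max-circuit that computes $Y$ to additive error $\mathcal{O}(\varepsilon(Y+N))$. For a small enough inverse polynomial $\varepsilon$, its value $\Lambda_2$ satisfies
\begin{equation}\label{eq:L2}
\big|\Lambda_2(P,i)-N(3\theta+2^h)-2^h\bar s(P)+U(P,i)\big|\leqslant0.001/L .
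\end{equation}

Running the two max-circuits on separate witnesses computes $\Lambda:=\Lambda_1+L\Lambda_2$. The terms containing $U$ in \eqref{eq:L1} and \eqref{eq:L2} cancel, and the lemma follows with $\Lambda_0:=LN(3b+3+3\theta+2^h)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exposed}]
If $\cX$ is empty, then $H(f)=\mathcal{O}(d)$ and the hypothesis fails for large $c$. Otherwise, let $m$ be the smallest power of two with $m\geqslant100\cdot2^hLNVK$. By Lemma~\ref{lem:few}, it suffices to show that $H(f)\leqslant(2^hMV)^c$ if $\E\,e(\cE)<1/3$ for every $P\in\cX^m$.

Since $\bar f_k\in[0,1]$, $f(P_i)\in\{0,1\}$, and $I_k$ is uniform, this assumption reads
\begin{equation}\label{eq:allpools}
\frac1m\sum_{i=1}^m\big|\Gamma(P,i)-(1-f(P_i))\big|<\frac13\qquad\text{for every }P\in\cX^m .
\end{equation}
Let $P^{i\leftarrow x}$ be the pool $P$ with its $i$-th entry replaced by $x\in\cX$. The batch uses this entry with probability at most $K/m$, so
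\[
|\bar s(P^{i\leftarrow x})-\bar s(P)|\leqslant NVK/m .
\]
Define
\[
\varphi_{P,i}(x):=\Lambda(P^{i\leftarrow x},i)-\Lambda_0-2^hL\,\bar s(P).
\]
For fixed $(P,i)$, this is the value of a max-circuit in $x$ minus a constant. Lemma~\ref{lem:cert} and the choice of $m$ give
\begin{equation}\label{eq:loo}
\big|\varphi_{P,i}(x)-\Gamma(P^{i\leftarrow x},i)\big|\leqslant0.02 .
\end{equation}

Consider the finite zero-sum game in which one player chooses $(P,i)$, the other chooses $x\in\cX$, and the first player pays
\[
\big|\Gamma(P^{i\leftarrow x},i)-(1-f(x))\big|\in[0,1].
\]
Let $\mu$ be any distribution on $\cX$. If $P\sim\mu^m$, a uniform $i$, and $x\sim\mu$ are independent, then $(P^{i\leftarrow x},i)$ has the same law as $(P,i)$. By \eqref{eq:allpools}, the expected payment is below $1/3$. The minimax theorem now gives one distribution on pairs $(P,i)$ whose expected payment is at most $1/3$ for every $x$. By Hoeffding's inequality and a union bound over $\cX$, some list of $\mathcal{O}(d)$ pairs has average payment at most $0.4$ for every $x\in\cX$.

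By \eqref{eq:loo}, the average of $\varphi_{P,i}(x)$ over this list is at least $0.58$ when $f(x)=0$, and at most $0.42$ when $f(x)=1$. Hardwire the list and the subtracted constants, rounded to within $0.01$. Guess a witness for each max-circuit, and accept if the resulting average is at least $1/2$. This nondeterministic circuit accepts all zeros of $f$ and rejects all ones. Its size is $\poly(2^hMVm)\leqslant(2^hMV)^c$ for an absolute constant $c$.
\end{proof}

We will use the proposition in the following form. For the pool it provides, let $\cA$ be the event $|\cE|<24N\ell/(th)$. Markov's inequality gives $\Pr[\cA]\geqslant11/12$. Since $e\leqslant1$, we have $\E[\mathbf{1}_{\cA}\,e(\cE)]\geqslant1/4$, and Jensen's inequality yields
\begin{equation}\label{eq:key}
\E\big[\mathbf{1}_{\cA}\,e(\cE)^2\big]\geqslant\frac1{16}.
\end{equation}

\subsection{Proof of Theorem~\ref{th:exact} and Corollary~\ref{cor:np}}\label{app:exact}

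\begin{lemma}\label{lem:crude}
If a scheme of cost $M$ with $V$-witnessed workers tolerates $S$ stragglers with gain $G\geqslant5\ell$, then $H(f)\leqslant(32MV)^c$.
\end{lemma}
\begin{proof}
Otherwise Proposition~\ref{prop:exposed} applies with $h=5$ and $t=K$. On $\cA$ we have $|\cE|<5N\ell/K\leqslant S+1$, so $e(\cE)=0$. This contradicts \eqref{eq:key}.
\end{proof}

\begin{lemma}[Composition]\label{lem:compose}
Consider a scheme for $f$ whose workers all evaluate $g$, and a scheme for $g$ whose workers all evaluate $g'$. Suppose that they have parameters $(N_1,K_1)$ and $(N_2,K_2)$, have costs $M_1$ and $M_2$, and tolerate $S_1$ and $S_2$ stragglers. Then there is a scheme for $f$ with parameters $(N_1N_2,K_1K_2)$, whose workers evaluate $g'$, that tolerates $(S_1+1)(S_2+1)-1$ stragglers. Its gain is the product of the two gains. Its cost is at most $C_1(K_2M_1+N_1M_2)$ for an absolute constant $C_1\geqslant1$.
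\end{lemma}
\begin{proof}
Arrange the batch in $K_2$ rows of length $K_1$. Apply the first encoder to each row, obtaining a $K_2\times N_1$ array of inputs to $g$. Apply the second encoder to each column of this array, and send the resulting $N_2N_1$ entries to the workers.

The decoder first recomputes the intermediate array. In each column with at most $S_2$ stragglers, it applies the second decoder and obtains $g$ on the whole column. With fewer than $(S_1+1)(S_2+1)$ stragglers in total, at most $S_1$ columns remain. Treating these as missing, it applies the first decoder to each row. The cost is that of the copies of the two schemes, the recomputation, and one counting circuit per column.
\end{proof}

Suppose that we compose $j$ schemes with common parameters $(N,K,S)$ and costs at most $M$, adding one outer scheme at a time. The result has gain $G^j$. Its cost satisfies $M_j\leqslant C_1(K^{j-1}M+NM_{j-1})$, so by induction
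\begin{equation}\label{eq:cost}
M_j\leqslant(2C_1NK)^jM .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:exact}]
Compose the scheme with itself $j=\lceil\log(5d)/\log G\rceil$ times. The result is a standard scheme with gain at least $5d$. Lemma~\ref{lem:crude} and \eqref{eq:cost} give
\[
H(f)\leqslant\big(32(2C_1NK)^jMV\big)^c .
\]
Since $G>1$ and $S<N$, we have $K\geqslant2$. The numerical constants can therefore be absorbed into the exponent $C$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:np}]
(i) Let $d_0=d$ and $d_{i+1}=\lfloor\lambda d_i\rfloor$, so that $d\leqslant d_i\leqslant\lambda^id$. Since $G/\lambda>1$ is fixed, some $j=\mathcal{O}(\log d)$ satisfies $(G/\lambda)^j\geqslant5d$. Compose the schemes for $f_{d_0},\dots,f_{d_{j-1}}$. The workers evaluate $f_{d_j}$, and the gain is $G^j\geqslant5d_j$. We have $d_j=\poly(d)$, so the workers are $\poly(d)$-witnessed and, by \eqref{eq:cost}, the cost is $\poly(d)$. Lemma~\ref{lem:crude} gives $H(f_d)\leqslant\poly(d)$. Hence a coNP-complete language lies in $\NP/\poly$.

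(ii) Here $\log G\geqslant\eta$ and $N,K,M,V\leqslant\poly(d)$. Theorem~\ref{th:exact} gives $H(f_d)\leqslant d^{\mathcal{O}(\log d)}$. Polynomial-time many-one reductions preserve a bound of this form.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:byz}}\label{app:byz}
Given at most $S+2A$ missing results, leave up to $S$ of them missing and fill the others, of which there are at most $2A$, with independent uniform bits. The original decoder is correct whenever at most $A$ of these bits are wrong. This has probability at least
\[
\Pr[\mathrm{Bin}(2A,\tfrac12)\leqslant A]=\frac12+\frac12\binom{2A}{A}4^{-A}\geqslant\frac12+\frac1{2(2A+1)}\geqslant\frac12+\frac1{2N}.
\]
Repeat this $\mathcal{O}(N^2(Kd+N))$ times and take the bitwise majority of the decoder's outputs. By Hoeffding's inequality, the failure probability is below $2^{-(Kd+N)}$. Hence one choice of the random bits works for every batch and every straggler set. Hardwiring it gives the required decoder. \qed

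\subsection{Proof of Theorem~\ref{th:loss}}\label{app:loss}
Write $H=H(f)$, and set $h:=\lfloor\log H/(2c)\rfloor$ and $C_0:=96c$. We will apply Proposition~\ref{prop:exposed} to schemes of cost at most $M^{c'}$, where $c'\geqslant1$ is an absolute constant. Take $c_0:=1/(12cc')$. From $2\leqslant MV\leqslant H^{c_0}$ we obtain
\[
h\geqslant6,\qquad h\geqslant\frac{\log H}{4c},\qquad (2^hM^{c'}V)^c\leqslant H^{1/2}H^{1/12}<H .
\]
Thus the proposition applies, and $|\cE|<\beta N/t$ on the event $\cA$.

\medskip\noindent\emph{Worst-case stragglers.}
Let $t:=\lceil\beta N/(S+1)\rceil$. Since $1\leqslant\beta N/(S+1)\leqslant K$, we have $t\leqslant K$ and $t\leqslant2\beta N/(S+1)$. On $\cA$, the set $\cE$ has at most $S$ elements. Therefore
\[
\Rw(S)\stackrel{\text{(a)}}{\geqslant}\frac{\lfloor K/t\rfloor}{K}\,\E\big[\mathbf{1}_{\cA}\,e(\cE)^2\big]\stackrel{\text{(b)}}{\geqslant}\frac1{32t}\geqslant\frac{S+1}{64\,\beta N}.
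\]
In (a) we average over the random batch, which is independent of $\rho$, choose $\cT=\cE$ on $\cA$, and keep only the errors in the block $B_J$. Step (b) uses \eqref{eq:key} and $\lfloor K/t\rfloor\geqslant K/(2t)$.

\medskip\noindent\emph{Independent stragglers.}
Choose a dyadic $p'\in[0,1]$ with $\mathcal{O}(\log(2N))$ bits and $|p-p'|\leqslant1/(100N)$. Modify the decoder so that it also discards a set $\cT'$ containing each worker independently with probability $p'$. It draws $\cT'$ from new random bits that the encoder does not read. The modified scheme has cost at most $M^{c'}$.

Apply \eqref{eq:key} to this scheme with $t=K$. Then $k$ is uniform in $[K]$, and $\cT'$ is independent of $(\mathbf{x},\rho,k,\cE)$, where $\rho$ denotes the original random bits. With $e$ denoting the error of the original decoder, we obtain $\E[\mathbf{1}_{\cA}\,e(\cE\cup\cT')^2]\geqslant1/16$. A straggler set $\cT$ with parameter $p$, also independent of $(\mathbf{x},\rho,k,\cE)$, can be coupled to equal $\cT'$ with probability at least $0.99$. Hence
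\[
\E\big[\mathbf{1}_{\cA}\,e(\cE\cup\cT)^2\big]\geqslant\frac1{16}-\frac1{100}\geqslant\frac1{20}.
\]
Given $(\mathbf{x},\rho,k,\cE)$, the event $\cE\subseteq\cT$ has probability $p^{|\cE|}$ and is independent of the set $\cE\cup\cT$. Consequently,
\[
\Rp(p)\geqslant\E\big[\mathbf{1}_{\cA}\mathbf{1}_{\{\cE\subseteq\cT\}}\,e(\cT)^2\big]=\E\big[\mathbf{1}_{\cA}\,p^{|\cE|}\,e(\cE\cup\cT)^2\big]\geqslant\frac1{20}\,p^{\beta N/K}.
\]
This completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:relu}}\label{app:relu}
A nondeterministic circuit that accepts the zeros of $F_r$ and rejects its ones recognizes unsatisfiable formulas, after a conversion of size $\poly(r)$. Thus $H(F_r)\geqslant W^{\gamma/2}$ for all sufficiently large $r$ provided by (H). Choose $0<\gamma'<\min\{\gamma/(12C),\,c_0\gamma/4\}$. For large $r$ we have $V=\poly(r)\leqslant W^{\gamma'}$, so $MV\leqslant W^{2\gamma'}$.

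For (i), suppose that $N\leqslant(1-\eta)K(S+1)$. Then $\log G\geqslant\eta$, and since $d=\mathcal{O}(r^3)$, for large $r$,
\[
\Big\lceil\frac{\log(5d)}{\log G}\Big\rceil\leqslant\frac{4\log r}{\eta}=\frac{4\log\log W}{\eta}.
\]
Theorem~\ref{th:exact} gives $H(F_r)\leqslant W^{2C\gamma'}W^{4C\gamma'}<W^{\gamma/2}$, a contradiction.

For (ii), we have $MV\leqslant H(F_r)^{c_0}$. Theorem~\ref{th:loss} applies with $\beta=\mathcal{O}(d/r)=\mathcal{O}(\log^2W)$. \qed

\section{Comparison with Lagrange Coded Computing}\label{app:lcc}
Computational hardness alone does not prevent coding. Over a sufficiently large finite field, Lagrange coded computing \cite{lcc} gives an efficient standard scheme for any polynomial of moderate degree, including the permanent. Its gain is
\[
\frac{K(S+1)}{(K-1)\deg f+S+1},
\]
which is unbounded as $K$ and $S$ grow. Some condition on the workers, such as being witnessed, is therefore needed in our theorems.

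The network of Section~\ref{sec:models} shows the role of this condition. For $N,K\leqslant W$, consider the polynomial
\[
g(x):=\sum_{\sigma\in\{0,1\}^r}\ \prod_{j=1}^D\big(1-w_{\sigma,j}\,x_j\big)
\]
over a prime field of size between $2W$ and $4W$. This is a standard arithmetization \cite{bf,camelot,brsv}. On Boolean inputs, $g$ counts satisfying assignments and so determines $F_r$. It has degree at most $D=\mathcal{O}(\log^3W)$ and is evaluated in time $W\poly(\log W)$, as is $F_r$. If the workers evaluate $g$, Lagrange coding handles Boolean batches with $(K-1)D+S+1$ workers. The polynomial $g$ counts witnesses rather than searching for one, and so it falls outside the hypotheses of our theorems. In this example, a change to the computing layer achieves a large gain, which Corollary~\ref{cor:relu} rules out for efficient encoders and decoders whose workers evaluate $F_r$.

\end{document}
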